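# Dimension of the Solution Set for a Quasi-Variational Inequality of Plasma Physics.

Claude

*Autonomous unpublished manuscript*

## 1. – Introduction.

Let $D\subset R^n$ be a bounded open set with smooth boundary, $1<p<\infty$, $1/p+1/q=1$ and $f\in L^q(D)$. Put

$$h(u,w)=\frac1p\int_D\Big(|w|^p+\sum_{i=1}^n\Big|\frac{\partial w}{\partial x_i}\Big|^p\Big)dx-\int_D fw\,dx+\iint_{D\times D}(w(x)-u(y))_+\,dx\,dy .$$

Vescan [15, Example 1] deduced from a general existence theorem that the quasi-variational inequality

$$\text{(QVI)}\qquad h(u,u)\le h(u,w),\quad w\in V=W^{1,p}(D),$$

has a solution $u\in V$. We ask what the set $S(f)$ of *all* its solutions looks like, and how many parameters it depends on.

We prove that $S(f)$ is always a compact absolute retract, and that its topological dimension is given by an exact count of sign changes (Theorem 1 in Sect. 2). A necessary and sufficient condition for uniqueness follows (Corollary 1). Each of the dimensions $0,1,\dots,\infty$ occurs (Sect. 3). The set $S(f)$ depends continuously on $f$ (Theorem 2 in Sect. 4). Finally, for every $f$ outside a meagre subset of $L^q(D)$, each nonempty open part of $S(f)$ is infinite-dimensional (Theorem 3).

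Inequalities of this kind were introduced by Mossino [13] for the Grad–Mercier equations of plasma physics; see also [14]. We claim no novelty for the existence of solutions or of extremal solutions, nor for the uniqueness of a solution without flat regions. Caffarelli, Farah and Restrepo [5] recently proved uniqueness for the Dirichlet problem $-\Delta u=g(|\{u\ge u(x)\}|)$ with nondecreasing Lipschitz $g$, under sign conditions; there the source does not depend on $x$. For QVI of obstacle type, the stability results of [2], [6] concern minimal, maximal or unique solutions. Fixed point sets of nonexpansive maps of bounded injective metric spaces are injective [3], and the order-preserving case is studied in finite dimension in [1]. We borrow this point of view. The dimension formula, the general uniqueness criterion and the generic result appear to be new.

Write $|u<t|$ for the Lebesgue measure of $\{u<t\}$, and similarly for other conditions. Set $L=|D|$ and $\varphi(t)=|t|^{p-2}t$, applied to vectors componentwise. Define $A:V\to V'$ by

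$$\langle Au,w\rangle=\int_D\big(\varphi(\nabla u)\cdot\nabla w+\varphi(u)w\big)dx .$$

Since $h(u,\cdot)$ is convex, $u\in S(f)$ if and only if

$$Au+m=f,\qquad |u<u(x)|\le m(x)\le|u\le u(x)|\quad\text{a.e.}\tag{1}$$

We call $m=m_u$ the *multiplier* of $u$. A *plateau* of $u$ is a level set of positive measure.

DEFINITION. For $u\in S(f)$ let

$$U^+(u)=\{s\in(0,L);\ |m_u\le s|<s\},\qquad U^-(u)=\{s\in(0,L);\ |m_u<s|>s\}.$$

The *index* $\operatorname{ind}u\in\{0,1,\dots,\infty\}$ is the supremum of the $k\ge0$ for which there are

$$\alpha_1<\beta_1<\dots<\alpha_k<\beta_k,\qquad \alpha_i\in U^+(u),\quad\beta_i\in U^-(u).$$

REMARKS. 1) The index counts how often the distribution function of $m_u$ crosses the diagonal upwards. Both sets $U^\pm(u)$ are empty exactly when $m_u$ is *uniformly distributed*, that is, $|m_u\le s|=s$ on $[0,L]$. This is the case if $u$ has no plateau.

2) If $m_j\to m$ in measure, then $\limsup|m_j\le s|\le|m\le s|$ and $\liminf|m_j<s|\ge|m<s|$. Hence membership of a given point in $U^\pm$ persists under small perturbations of the multiplier, and the index is lower semicontinuous.

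3) The substitution $(u,m,f)\mapsto(-u,L-m,L-f)$ preserves (1) and exchanges $U^+$ and $U^-$ through $s\mapsto L-s$. This is what "by symmetry" will mean.

## 2. – The dimension theorem.

A metric space is *injective* if every 1-Lipschitz map into it extends, with the same constant, to any larger metric domain. By a *$k$-cube* we mean an isometric copy of some $[-r,r]^k$, $r>0$, with the maximum metric. The symbol $\dim$ denotes covering dimension.

THEOREM 1. *Let $1<p<\infty$ and $f\in L^q(D)$.*

(i) *$S(f)$ is nonempty and compact in $V$. The distance $\|u-v\|_{L^\infty}$ is finite on $S(f)$, induces the topology of $V$, and makes $S(f)$ an injective metric space. In particular $S(f)$ is a contractible absolute retract.*

(ii) *For every nonempty relatively open $G\subset S(f)$,*

$$\dim G=\sup_{u\in G}\operatorname{ind}u=\sup\{k;\ G\text{ contains a }k\text{-cube for the }L^\infty\text{ distance}\}.$$

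REMARKS. The solutions themselves need not be bounded. The coordinates of the cubes constructed below are heights of plateaus: a point of $U^+$ allows a height to be raised, and a point of $U^-$ allows it to be lowered.

We use the following facts on injective spaces, due in part to Isbell [10] and Dress [8]; see [11, Sects. 1–3].

- The space $L^\infty(D)$ is injective. So are closed balls and 1-Lipschitz retracts of injective spaces.
- A finite subset $Y$ of an injective space $B$ lies in a 1-Lipschitz retract $E(Y)$ of $B$, its injective hull. This is a finite polyhedral complex whose $k$-cells are isometric to polytopes of $(R^k,\|\cdot\|_\infty)$.

The proof needs some notation and five lemmas. Let $\mathcal Q$ be the set of nondecreasing functions $\theta:(0,L)\to[-\infty,\infty]$, modulo equality a.e. Let $v^*\in\mathcal Q$ be the increasing rearrangement of a function $v$ on $D$. Recall that $v\le w+c$ implies $v^*\le w^*+c$, and that $v_j\to v$ in measure implies $v_j^*\to v^*$ a.e.

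For $\theta\in\mathcal Q$, the monotone graph $t\mapsto[\,|\theta<t|,|\theta\le t|\,]$ is the subdifferential of a convex Lipschitz function. By strictly convex minimization there is exactly one pair $(v,m)$ with

$$Av+m=f,\qquad|\theta<v(x)|\le m(x)\le|\theta\le v(x)|\quad\text{a.e.}\tag{2}$$

We put $\sigma_f\theta=v$ and $T_f\theta=v^*$, omitting $f$ when it is fixed. Thus $u\in S(f)$ if and only if $u=\sigma u^*$.

If $Av,Aw\in L^q$ and $c\ge0$, testing with $\min\{1,(v-w-c)_+/\varepsilon\}$ and letting $\varepsilon\to0$ gives

$$\int_{\{v>w+c\}}(\varphi(v)-\varphi(w))\,dx\le\int_{\{v>w+c\}}(Av-Aw)\,dx .\tag{3}$$

The first lemma is known for the usual $p$-Laplacian under suitable integrability assumptions [12]. We prove the form needed here.

LEMMA 1. *If $Av\in L^q(D)$ and $t\in R$, then $Av=\varphi(t)$ a.e. on $\{v=t\}$.*

PROOF. Let $F=Av-\varphi(v)$, so that $-\operatorname{div}\varphi(\nabla v)=F\in L^q$. Let $x_0$ be a density point of $\{v=t\}$ and a Lebesgue point of $F$ and $|F|^q$. Denote by $[\,\cdot\,]_r$ the average over $B_r(x_0)$.

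For small $r$, the function $v-t$ vanishes on at least half of the ball, and the proportion of the ball where it does not vanish tends to $0$. The Sobolev–Poincaré inequality with an exponent larger than $p$, followed by Hölder's inequality, gives

$$[\,|v-t|^p]_r\le o(1)\,r^p\,[\,|\nabla v|^p]_r\qquad(r\to0).$$

Testing the equation with $\zeta^p(v-t)$, where $\zeta$ is a cut-off function, gives

$$[\,|\nabla v|^p]_{r/2}\le Cr^{-p}[\,|v-t|^p]_r+C\,[\,|F|^q]_r^{1/q}\,[\,|v-t|^p]_r^{1/p}.$$

Since $1+q/p=q$, the quantity $e(r)=r^{-q}[\,|\nabla v|^p]_r$ satisfies $e(r/2)\le o(1)(1+e(r))$. Hence $e(2^{-j})\to0$. Now test the equation with a fixed bump function rescaled to $B_r(x_0)$, $r=2^{-j}$. We obtain

$$|F(x_0)|\le C\limsup r^{-1}[\,|\nabla v|^{p-1}]_r\le C\limsup e(r)^{1/q}=0.\qquad\square$$

LEMMA 2. *If $f_j\to f$ in $L^q$ and $\theta_j\to\theta$ a.e., then $\sigma_{f_j}\theta_j\to\sigma_f\theta$ in $V$, and the multipliers in (2) converge in $L^q$.*

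PROOF. Let $(v_j,m_j)$ be the corresponding pairs. By uniqueness in (2), we may pass to subsequences. The duality map $A:V\to V'$ is a homeomorphism, $L^q$ embeds compactly in $V'$, and $0\le m_j\le L$. So we may suppose that $m_j\rightharpoonup m$ in $L^q$ and $v_j\to v$ in $V$, with $Av+m=f$.

To get strong convergence of $m_j$ we use translations, as in [4]. Take $0\le\zeta\in C_c^\infty(D)$, and denote by a prime the translate by a small vector. Subtract the equations for $v_j'$ and $v_j$, and test with $\zeta$ times a monotone Lipschitz approximation of $\operatorname{sign}(v_j'-v_j)$. The graph in (2) is monotone, so in the limit

$$\int\zeta|m_j'-m_j|\le\int\zeta|f_j'-f_j|+\int|\nabla\zeta|\,|\varphi(\nabla v_j')-\varphi(\nabla v_j)|,$$

where at first the integrals extend only over $\{v_j'\ne v_j\}$. On $\{v_j'=v_j\}$ we have $m_j'=m_j$, unless the common value is one of the countably many jumps of the graph. At those values Lemma 1 gives $m_j'-m_j=f_j'-f_j$. The inequality therefore holds with integrals over $D$.

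Its right side tends to $0$ with the translation, uniformly in $j$, because $f_j$ and $\varphi(\nabla v_j)$ converge in $L^q$. By the Riesz–Kolmogorov theorem and the bound on $m_j$, we get $m_j\to m$ in $L^q$. Along a subsequence $v_j$ and $m_j$ converge a.e., and the inequalities in (2) pass to the limit by Fatou's lemma. $\square$

LEMMA 3. *If $\theta\le\theta'+c$ with $c\ge0$, then $\sigma\theta\le\sigma\theta'+c$. Moreover there is a map $R=R_f:\mathcal Q\to S(f)$ such that:*

(a) *$Ru^*=u$ for $u\in S(f)$;*

(b) *$\theta\le\theta'+c$ with $c\ge0$ implies $R\theta\le R\theta'+c$;*

(c) *if $\theta$ lies in an order interval of $\mathcal Q$ which $T$ maps into itself, then so does $(R\theta)^*$.*

PROOF. Let $(v,m)$ and $(v',m')$ correspond to $\theta$ and $\theta'$. Where $v>v'+c$ we have

$$m(x)\ge|\theta<v(x)|\ge|\theta'\le v'(x)|\ge m'(x).$$

By (3), this set is null. In particular $T$ preserves order.

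We now use a two-stage iteration (compare [7]). Put $\theta_k=\sup_{j\ge k}T^j\theta$ and $\hat\theta=\lim\theta_k$. Then $T\theta_k\ge\theta_{k+1}\ge\hat\theta$, so $T\hat\theta\ge\hat\theta$ by Lemma 2. Hence $T^j\hat\theta$ increases to some $\rho$, and $T\rho=\rho$, again by Lemma 2. Set $R\theta=\sigma\rho$. This is a solution with rearrangement $\rho$. Properties (a)–(c) hold because each operation used fixes the fixed points of $T$, preserves the relation $\theta\le\theta'+c$, and preserves invariant order intervals. $\square$

In particular $S(f)\neq\emptyset$. If $u_j\in S(f)$, Helly's theorem gives a subsequence with $u_j^*\to\theta$ a.e. By Lemma 2, $u_j\to\sigma\theta$ in $V$, so $(\sigma\theta)^*=\theta$. Thus $S(f)$ is compact in $V$, and $u\mapsto m_u\in L^q$ is continuous on it.

The next lemma shows that two solutions are farthest apart on a common plateau.

LEMMA 4. *Let $u,v\in S(f)$. For $c>0$ and $t\in R$ write*

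$$a=|v<t+c|,\qquad b=|u\le t|,\qquad\delta=\varphi(t+c)-\varphi(t)>0 .$$

(a) *If $c=\operatorname{ess\,sup}(v-u)>0$, then $c<\infty$, and there is $t$ with $b-a\ge\delta$ and $|t|^{2p-2}\le C/c$. Here $C$ does not depend on $u,v$.*

(b) *If $v\le u+c$ and $t$ is such that $a<b$, then $u^*=t$ and $v^*=t+c$ on $(a,b)$. The points of $(a,b)$ close to $a$ belong to $U^+(u)$, and those close to $b$ belong to $U^-(v)$.*

PROOF. (a) Let $0<c_j<c$ and $c_j\uparrow c$. By (3) there are points $x_j$ whose values $y_j=u(x_j)$, $z_j=v(x_j)$ satisfy $c_j<z_j-y_j\le c$ and

$$\varphi(z_j)-\varphi(y_j)\le m_u(x_j)-m_v(x_j)\le|u\le y_j|-|v<z_j| .\tag{4}$$

Put $M_j=\max\{-y_j,z_j\}=\max\{|y_j|,|z_j|\}$. The left side of (4) is at least $\kappa\,c_jM_j^{p-2}$, where $\kappa>0$ depends only on $p$. The right side is at most the measure of $\{u\le y_j\}\cap\{v\ge z_j\}$. By Chebyshev's inequality this is at most $C'M_j^{-p}$, since $S(f)$ is bounded in $L^p$.

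Therefore $M_j^{2p-2}\le C/c_j$. It follows that $c<\infty$ and that, along a subsequence, $y_j\to t$ and $z_j\to t+c$. The right side of (4) is upper semicontinuous in $(y_j,z_j)$, so $\delta\le b-a$.

(b) On $(a,b)$ we have $t+c\le v^*\le u^*+c\le t+c$, which proves the first claim. By Lemma 1,

$$m_u=m_v+\delta\quad\text{a.e. on }\{u=t\}\cap\{v=t+c\}.$$

Consider the set $\{v\ge t+c\}$, of measure $L-a$. At almost each of its points, either $u>t$ and $m_u\ge b$, or $u=t$, $v=t+c$ and $m_u\ge a+\delta$. Thus $|m_u\le s|\le a<s$ for $a<s<\min\{a+\delta,b\}$.

Consider next the set $\{u\le t\}$, of measure $b$. There either $v<t+c$ and $m_v\le a$, or $v=t+c$, $u=t$ and $m_v\le b-\delta$. Thus $|m_v<s|\ge b>s$ for $\max\{a,b-\delta\}<s<b$. $\square$

LEMMA 5. *Let $u\in S(f)$.*

(a) *If $\alpha\in U^+(u)$ and $t=u^*(\alpha)$, then $|u\le t|>\alpha$. Moreover, for all sufficiently small $\varepsilon>0$ and all $\tau\in R$,*

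$$|\theta-u^*|\le\varepsilon,\quad\theta\ge\tau\text{ on }(\alpha,L)\quad\Longrightarrow\quad(R\theta)^*\ge\tau\text{ on }(\alpha,L).$$

(b) *If $\beta\in U^-(u)$, the same implication holds with "$\le\tau$ on $(0,\beta)$" on both sides.*

PROOF. (a) We have $|u\le t|\ge\alpha$. Equality would give $m_u\le\alpha$ on a set of measure $\alpha$, contradicting $\alpha\in U^+(u)$.

By Lemma 2 and Remark 2 of Sect. 1, there is $\varepsilon_0>0$ such that the multiplier in (2) satisfies $|m\le\alpha|<\alpha$ whenever $|\theta-u^*|\le\varepsilon_0$. Let $\varepsilon\le\varepsilon_0$, let $\theta$ satisfy the two hypotheses, and let $v=\sigma\theta$. Where $v<\tau$ we have $m(x)\le|\theta\le v(x)|\le\alpha$. Hence $|v<\tau|<\alpha$, and so $T\theta\ge\tau$ on $(\alpha,L)$. Also $|T\theta-u^*|\le\varepsilon$ by Lemma 3. The two hypotheses therefore define a $T$-invariant order interval, and Lemma 3(c) applies.

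(b) The argument is the same. Where $v>\tau$ we have $m\ge\beta$, and $|m\ge\beta|<L-\beta$. $\square$

PROOF OF THEOREM 1. (i) Compactness was shown above, and the distance is finite by Lemma 4(a). Suppose $c=\operatorname{ess\,sup}(v-u)\ge c_0>0$. The level $t$ of Lemma 4(a) is then bounded in terms of $c_0$, so $\delta\ge\delta_0(c_0)>0$. On $\{u\le t\}\cap\{v\ge t+c\}$, which has measure at least $b-a$, we have $v-u\ge c_0$. Hence $\|v-u\|_{L^p}^p\ge c_0^p\delta_0$.

Thus the $L^\infty$ and $L^p$ distances define the same topology on $S(f)$. By compactness, this is the topology of $V$.

Fix $u_0\in S(f)$. By Lemma 3, $w\mapsto Rw^*$ is a 1-Lipschitz retraction of $u_0+L^\infty(D)$ onto $S(f)$. The remaining assertions of (i) follow.

(ii) Let $N$ be the supremum of the $k$ for which $G$ contains a $k$-cube. We proceed in four steps.

*Step 1: $\dim G=N$.* Clearly $N\le\dim G$. Let $B\subset G$ be a closed ball of $S(f)$, and let $Y$ be a finite $\varepsilon$-net of $B$. The 1-Lipschitz retraction of $B$ onto $E(Y)$ moves points by at most $2\varepsilon$. Every $k$-cell of $E(Y)$ contains a $k$-cube, so $\dim E(Y)\le N$.

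A compact metric space which maps continuously, with fibres of arbitrarily small diameter, to polyhedra of dimension at most $N$ has dimension at most $N$ [9]. Hence $\dim B\le N$. Since $G$ is a countable union of such balls, the countable sum theorem [9] gives $\dim G\le N$.

*Step 2: the centre $w$ of a $k$-cube has index at least $k$.* Let $2r$ be the side of the cube. Let $u_i,v_i$ be the centres of the $i$-th pair of opposite faces, named so that $\operatorname{ess\,sup}(v_i-u_i)=2r$. Lemma 4 provides $t_i$ such that

$$a_i=|v_i<t_i+2r|<b_i=|u_i\le t_i|,$$

with $u_i^*=t_i$ and $v_i^*=t_i+2r$ on $(a_i,b_i)$. As $w$ is at distance $r$ from both $u_i$ and $v_i$, we have $w^*=t_i+r$ on this interval.

The intervals $(a_i,b_i)$ are disjoint. Indeed, on an overlap of the $i$-th and $j$-th we would have $v_i^*-u_j^*=2r$, whereas $\|v_i-u_j\|_{L^\infty}=r$ for $i\ne j$.

Apply Lemma 4(b) to the pair $(w,v_i)$, with $c=r$ and $t=t_i+r$. Here $a=a_i$ and $b\ge b_i$, so points just to the right of $a_i$ lie in $U^+(w)$. Apply it also to $(u_i,w)$, with $c=r$ and $t=t_i$. Here $a\le a_i$ and $b=b_i$, so points just to the left of $b_i$ lie in $U^-(w)$. Therefore $\operatorname{ind}w\ge k$.

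*Step 3: if $u\in G$ and $\operatorname{ind}u\ge k$, there are $v\in G$ and $\alpha_1<\beta_1<\dots<\alpha_k<\beta_k$ such that*

$$\alpha_i\in U^+(v),\qquad\beta_i\in U^-(v),\qquad v^*\text{ is a constant }\tau_i\text{ on }(\alpha_i,\beta_i).\tag{5}$$

Start with points $\alpha_i,\beta_i$ for $u$, and put $v=R(u^*+\varepsilon)$. Then $u\le v\le u+\varepsilon$. For small $\varepsilon$ we have $v\in G$, $\alpha_i\in U^+(v)$ and $\beta_i\in U^-(v)$.

Let $t_i=u^*(\alpha_i)$ and $b_i=|u\le t_i|$. By Lemma 5, for small $\varepsilon$,

$$|v<t_i+\varepsilon|\le\alpha_i<b_i .$$

By Lemma 4(b), $v^*$ is constant on $(\alpha_i,b_i)$, and points just to the left of $b_i$ lie in $U^-(v)$. If $\beta_i\ge b_i$, replace $\beta_i$ by such a point. This gives (5).

*Step 4: if $v\in G$ satisfies (5), then $G$ contains a $k$-cube.* For small $\varepsilon>0$ let

$$K=\{y\in R^k;\ y_1\le\dots\le y_k,\ |y_i-\tau_i|\le\varepsilon\}.$$

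Since $\tau_1\le\dots\le\tau_k$, the set $K$ has interior points. For $y\in K$ put $y_0=-\infty$, $y_{k+1}=+\infty$, $\beta_0=0$ and $\alpha_{k+1}=L$. Define $\theta_y\in\mathcal Q$ by

$$\theta_y=y_i\ \text{ on }(\alpha_i,\beta_i),\qquad\theta_y=\min\{y_{i+1},\max\{y_i,v^*\}\}\ \text{ on }(\beta_i,\alpha_{i+1}).$$

Then $|\theta_y-v^*|\le\varepsilon$ and $|\theta_y-\theta_{y'}|\le\|y-y'\|_\infty$. By Lemma 3, $R\theta_y\in G$ for small $\varepsilon$, and the map $y\mapsto R\theta_y$ is 1-Lipschitz.

Both parts of Lemma 5, applied to $v$, give $(R\theta_y)^*=y_i$ on $(\alpha_i,\beta_i)$. Hence $\|R\theta_y-R\theta_{y'}\|_{L^\infty}\ge\|y-y'\|_\infty$. So $K$ embeds isometrically in $G$.

Steps 2–4 show that $\sup_G\operatorname{ind}=N$. Together with Step 1, this proves (ii). $\square$

COROLLARY 1. *A solution $u$ is the greatest element of $S(f)$ if and only if $U^+(u)=\emptyset$. It is the least if and only if $U^-(u)=\emptyset$. Hence $u$ is the only solution if and only if $f-Au$ is uniformly distributed on $[0,L]$.*

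PROOF. If some solution exceeds $u$ on a set of positive measure, Lemma 4 gives $U^+(u)\ne\emptyset$. Conversely, let $\alpha\in U^+(u)$. By Lemma 5, for small $\varepsilon$ the rearrangement of the solution $R(u^*+\varepsilon)$ exceeds $u^*$ just to the right of $\alpha$. So $u$ is not the greatest solution. The second assertion follows by symmetry, and the third from the first two. $\square$

The dimension can also be bounded from the data alone.

COROLLARY 2. *If $\dim S(f)\ge k$, there are $k$ disjoint open intervals $I$ with $|f^{-1}(I)|>|I|$. In particular:*

(a) *the solution is unique if $|f^{-1}(I)|\le|I|$ for every interval $I$;*

(b) *$\dim S(f)\le N$ if $f$ takes only $N$ values.*

PROOF. Take $v$ as in (5). The set $\{\alpha_i<m_v<\beta_i\}$ has measure larger than $\beta_i-\alpha_i$. On it $v=\tau_i$ by (1), and so $f=m_v+\varphi(\tau_i)$ by Lemma 1. The intervals $\varphi(\tau_i)+(\alpha_i,\beta_i)$ are disjoint because the $\tau_i$ are nondecreasing. This proves the first assertion and (b). For (a), note that a connected space of dimension $0$ is a point. $\square$

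## 3. – Examples.

Whenever $0\le f\le L$, the function $u=0$ satisfies (1) with multiplier $f$. For such data the solution is unique exactly when $f$ is uniformly distributed.

EXAMPLE 1. Divide $D$ into $k$ sets of equal measure, and let $f=(i-\frac12)L/k$ on the $i$-th. The points $\alpha_i=(i-\frac34)L/k$ and $\beta_i=(i-\frac14)L/k$ show that $\operatorname{ind}0\ge k$. By Theorem 1 and Corollary 2(b), $\dim S(f)=k$, whatever $D$ and $p$ are.

EXAMPLE 2. Let $D=(0,1)$ and $f(x)=\lambda x$. For $\lambda\ge1$ the solution is unique by Corollary 2(a). For $0\le\lambda<1$ it is not, by Corollary 1. Thus the condition in Corollary 2(a) cannot be weakened to $|f^{-1}(I)|\le C|I|$ for any $C>1$. For $\lambda=1$ the unique solution is $0$, so a plateau does not by itself prevent uniqueness.

EXAMPLE 3. Let $D=(0,1)$, and let $f$ be an increasing homeomorphism of $[0,1]$. Then $U^+(0)=\{f(s)>s\}$ and $U^-(0)=\{f(s)<s\}$. For small $\varepsilon>0$, the analytic source $x+\varepsilon\sin2\pi kx$ therefore gives $\dim S(f)\ge k$. The $C^\infty$ source

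$$f(x)=x+\varepsilon e^{-1/x}\sin(\pi/x)$$

gives $\dim S(f)=\infty$.

## 4. – Generic sources.

We first show that no solution is lost when $f$ is perturbed.

THEOREM 2. *Let $1<p<\infty$ and $f_j\to f$ in $L^q(D)$. Then $S(f_j)\to S(f)$ in the Hausdorff distance of $V$. Each $u\in S(f)$ is the limit in $V$ of solutions $u_j\in S(f_j)$ with $\liminf\operatorname{ind}u_j\ge\operatorname{ind}u$. Consequently $\liminf\dim S(f_j)\ge\dim S(f)$.*

PROOF. By Helly's theorem and Lemma 2, every sequence $v_j\in S(f_j)$ has a subsequence converging in $V$ to a point of $S(f)$. As $S(f)$ is compact, it remains to approximate a given $u\in S(f)$.

Fix $\varepsilon>0$ and put $\omega=\varphi(u)-\varphi(u-\varepsilon)>0$. We claim that $|\omega\le4\eta|=o(\eta)$ as $\eta\to0$. For $p\ge2$, $\omega$ is bounded below by a positive constant. For $p<2$ we have $\omega\ge(p-1)\varepsilon(|u|+\varepsilon)^{p-2}$, so Chebyshev's inequality gives $|\omega\le4\eta|=O(\eta^{p/(2-p)})$. This proves the claim.

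Take $\eta$ so small that $|\omega\le4\eta|\le\eta/2$. Define

$$\theta^-(s)=u^*(s-\eta)-\varepsilon,\qquad\theta^+(s)=u^*(s+\eta)+\varepsilon,$$

where $u^*$ is extended by $-\infty$ to the left of $(0,L)$ and by $+\infty$ to the right.

Suppose $\|g-f\|_{L^1}\le\eta^2$. Let $v=\sigma_g\theta^-$, with multiplier $m$, and let $Z=\{v<u-\varepsilon\}$. On $Z$,

$$m(x)\le|\theta^-\le v(x)|\le\eta+|u\le v(x)+\varepsilon|\le\eta+m_u(x).$$

Hence (3) gives

$$\int_Z\omega\,dx\le\eta^2+\eta|Z| .$$

If $|Z|>\eta$, the left side is at least $4\eta(|Z|-\eta/2)>2\eta|Z|$, which is impossible. So $|Z|\le\eta$. It follows that $|v<\tau|\le\eta+|u-\varepsilon<\tau|$ for all $\tau$, that is, $T_g\theta^-\ge\theta^-$. By symmetry, $T_g\theta^+\le\theta^+$ if $\eta$ is small enough.

The order interval $[\theta^-,\theta^+]$ is thus $T_g$-invariant, and it contains $u^*$. Put $u_j=R_{f_j}u^*$. By Lemma 3(c), $\theta^-\le u_j^*\le\theta^+$ for large $j$. Since $\varepsilon$ and $\eta$ can be taken arbitrarily small, $u_j^*\to u^*$ a.e.

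By Lemma 2, $u_j\to u$ in $V$ and the multipliers converge. The assertions on index and dimension follow from Remark 2 of Sect. 1 and Theorem 1. $\square$

THEOREM 3. *Let $1<p<\infty$.*

(i) *For each integer $k$, the set of $f$ with $\dim S(f)\ge k$ is open and dense in $L^q(D)$. In particular the solution is unique only for $f$ in a closed nowhere dense set.*

(ii) *For all $f$ outside a meagre subset of $L^q(D)$, the solutions of infinite index form a dense $G_\delta$ in $S(f)$. Every nonempty relatively open subset of $S(f)$ then contains cubes of all finite dimensions.*

PROOF. The main point is the following claim: every pair $(f,u)$ with $u\in S(f)$ is a limit in $L^q\times V$ of pairs $(g,v)$ with $v\in S(g)$ and $\operatorname{ind}v\ge k$.

*Case 1: $u$ has a plateau $P=\{u=t\}$.* Let $a=|u<t|$ and $0<\eta<|P|$. Choose disjoint sets $P_1,\dots,P_k\subset P$, each of measure $\eta/k$. Define

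$$\tilde m=\begin{cases}a+(i-\frac12)\eta/k&\text{on }P_i,\\ \max\{m_u,a+\eta\}&\text{on the rest of }P,\\ m_u&\text{outside }P.\end{cases}$$

Then $\tilde m$ satisfies the inequalities in (1), so $u\in S(g)$ for $g=Au+\tilde m$. Also $g\to f$ in $L^q$ as $\eta\to0$. For $\alpha_i=a+(i-\frac34)\eta/k$ and $\beta_i=a+(i-\frac14)\eta/k$ we have

$$|\tilde m\le\alpha_i|=a+(i-1)\eta/k<\alpha_i,\qquad|\tilde m<\beta_i|=a+i\eta/k>\beta_i .$$

Thus $u$, as an element of $S(g)$, has index at least $k$.

*Case 2: $u$ has no plateau.* We create one near the top of $u$. Let $F=Au$ and $M=\operatorname{ess\,sup}u\le\infty$. For $t<M$ put $\Lambda=(F-\varphi(t))_+$, and let $v_t$ minimize over $V$ the functional

$$\frac1p\langle Aw,w\rangle-\int_DFw\,dx+\int_D\Lambda\,(w-t)_+\,dx .$$

Then $Av_t+\lambda_t=F$, where $0\le\lambda_t\le\Lambda$, with $\lambda_t=0$ on $\{v_t<t\}$ and $\lambda_t=\Lambda$ on $\{v_t>t\}$. Comparing $v_t$ by (3) with the constant $t$ and with $u$, we get $v_t\le\min\{t,u\}$.

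The set $\{v_t=t\}$ has positive measure. Otherwise $\lambda_t=0$ and $u=v_t\le t$, contrary to $t<M$.

Furthermore $\lambda_t$ vanishes outside $\{u\ge t\}$, whose measure tends to $0$ as $t\uparrow M$. For $t\ge t_0$ it is dominated by $(F-\varphi(t_0))_+\in L^q$. Hence $\lambda_t\to0$ in $L^q$ and $v_t\to u$ in $V$.

The distribution function of $u$ is continuous, so $m_t(x)=|v_t<v_t(x)|$ tends to $m_u$ in measure, and therefore in $L^q$. Thus $g_t=Av_t+m_t\to f$ in $L^q$, and $v_t\in S(g_t)$ has a plateau. Case 1 now applies, and the claim is proved.

For an open set $B\subset V$ and $k\ge0$, let $\mathcal A_{B,k}$ be the set of $f$ having a solution in $B$ of index at least $k$. This set is open by Theorem 2, and it is dense in $\mathcal A_{B,0}$ by the claim. Taking $B=V$ and using Theorem 1, we obtain (i).

The sets $\mathcal A_{B,0}\setminus\mathcal A_{B,k}$ are nowhere dense. Let $B$ run through a countable base of $V$, and take $f$ outside all the resulting sets. For each $k$, the open set $\{\operatorname{ind}\ge k\}$ is then dense in $S(f)$. Baire's theorem in $S(f)$ and Theorem 1 give (ii). $\square$

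The inequality is a relaxation of a single-valued equation. Theorem 3 shows that this relaxation is generically indispensable.

COROLLARY 3. *For $1<p<\infty$, the equation*

$$Au+|u<u(x)|=f$$

*has a solution $u\in V$ only for $f$ in a meagre subset of $L^q(D)$. The same holds with $|u\le u(x)|$ in place of $|u<u(x)|$.*

PROOF. Such a $u$ belongs to $S(f)$. If it has no plateau, then $S(f)=\{u\}$ by Corollary 1, and $f$ lies in the nowhere dense set of Theorem 3(i). If it has a plateau, Lemma 1 shows that $f$ is constant on it.

For each $j$, the functions having a level set of measure at least $1/j$ form a closed subset of $L^q$. This subset has no interior. Indeed, level sets of $f+\lambda x_1$ for two different $\lambda$ meet only within a hyperplane, so all level sets of $f+\lambda x_1$ are null except for countably many $\lambda$. $\square$

REMARKS. The exceptional set in Theorem 3(ii) is dense, since by Corollary 2(b) it contains every simple function. The choice of topology also matters: on $D=(0,1)$, Corollary 2(a) gives uniqueness on the $C^1$-open set of sources with $\min f'>1$. Finally, our proofs use the strict monotonicity of the term $\varphi(u)$ in $A$. We make no assertion about the problem in which this term is omitted.
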